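# Worst-Case Value-at-Risk under Covariance Bounds: A Square-Root Barrier for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the covariance matrix of $n$ asset returns is known within componentwise bounds, the worst-case Value-at-Risk (VaR) is the value of a semidefinite program with one matrix inequality of order $n+1$. We ask what is lost if a second-order cone program is used instead. We take the mean returns to be zero. A single second-order cone then always gives an upper bound accurate to a factor $\sqrt n$. We show that the exponent $1/2$ is optimal. For each $\delta\in(0,1/4)$ and all large $n$, we construct explicit covariance bounds with the following property. Every second-order cone program of size at most $\exp(n^{\delta^2/2})$ that bounds the worst-case VaR of all long-only portfolios overestimates it, for some portfolio, by a factor at least $n^{1/2-2\delta}$. With the same number of matrix inequalities of order $k\le n$, the factor is at least $n^{1/2-2\delta}/k$. Conversely, polynomially many inequalities of order $k$, with $2\le k\le n$, always achieve $O(\sqrt{n/k})$.

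## Notation

For symmetric matrices, $A\le B$ is the componentwise order, $A\succeq B$ is the semidefinite order, and $\langle A,B\rangle=\operatorname{Tr}(AB)$. The identity matrix is $\mathrm{Id}$, the vector of ones is $\mathbf 1$, and $[m]=\{1,\dots,m\}$. We write LMI, SDP and SOCP for linear matrix inequality, semidefinite program and second-order cone program.

## 1 Introduction

Consider $n$ assets whose returns over one period have mean zero and covariance matrix $\Gamma$. Portfolios are long-only:
$$\mathcal W=\{w\in\mathbf R^n: w\ge0,\ \mathbf 1^Tw=1\}.$$
All that is known about $\Gamma$ is that it lies in
$$\mathcal G=\{\Gamma\succeq0:\ \Gamma_-\le\Gamma\le\Gamma_+\}.$$
We assume that $\mathcal G$ contains a positive definite matrix, and call such a set a *market*.

### 1.1 The worst-case VaR

El Ghaoui, Oustry and Oks [9, Theorems 1 and 2] show that the worst-case VaR at level $\epsilon\in(0,1)$, over all distributions consistent with this information, is
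$$V(w)=\sqrt{\frac{1-\epsilon}{\epsilon}}\;\sigma(w),\qquad \sigma(w):=\max_{\Gamma\in\mathcal G}\sqrt{w^T\Gamma w}.$$
The constant factor does not affect ratios, so we work with $\sigma$. Its square is the worst-case variance of Lobo and Boyd [18].

For a known $\Gamma$, minimizing $\sigma$ is an SOCP. For componentwise bounds, [9, §2.4] gives an SDP with one LMI of order $n+1$. A remark in [9, §2.1] says that the second-order cone method does not carry over to general moment uncertainty. The remark is about one particular formulation. It leaves open whether a different SOCP, with many auxiliary variables, could approximate $\sigma$ well.

### 1.2 Safe formulations

A *$(k,N)$-formulation* is a function on $\mathcal W$ of the form
$$R(w)=\inf\{\gamma:\ \exists z,\ \ E(w,\gamma,z)=0,\ \ A_l(w,\gamma,z)\succeq0,\ l=1,\dots,N\},\tag{1}$$
where $E$ and the $A_l$ are affine, and each $A_l$ is a symmetric matrix of order at most $k$. The numbers of variables and equations are unrestricted. The coefficients may depend on the market in any way.

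The formulation is *safe* if $R\ge\sigma$ on $\mathcal W$. Its *conservatism* is then $\sup_{w\in\mathcal W}R(w)/\sigma(w)$.

The *size* of an SOCP is the total dimension of its cones, with each linear inequality counted once. A second-order cone splits into three-dimensional ones [4], and each of these is a $2\times2$ LMI. So an SOCP of size $N$ is a $(2,N)$-formulation. The SDP of [9] is an $(n+1,O(n^2))$-formulation with conservatism $1$.

### 1.3 Main results and paper outline

**Theorem 1.** *Fix $\delta\in(0,1/4)$. For every sufficiently large $n$ there is an explicit market of $n$ assets, all of variance one, with the following property. If $R$ is a safe $(k,N)$-formulation with $k\le n$ and $1\le N\le\exp(n^{\delta^2/2})$, then some $w\in\mathcal W$, equally weighted on its support, satisfies*
$$\sigma(w)\le n^{-1/2+\delta}\qquad\text{and}\qquad R(w)\ge n^{-\delta}/k .$$

For comparison, an equally weighted portfolio of $n$ uncorrelated assets has standard deviation $n^{-1/2}$. If the assets are perfectly correlated, it has standard deviation $1$. Thus the SDP certifies that the portfolio in Theorem 1 is almost fully diversified, while the SOCP certifies almost no diversification.

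A single second-order cone has conservatism at most $\sqrt n$ in every market (section 3.1). In the worst case, therefore, an SOCP of size $\exp(n^{o(1)})$ improves on one cone by only a factor $n^{o(1)}$.

Fawzi [10] and Averkov [2] proved that small LMIs cannot represent larger semidefinite cones exactly. Those results do not limit approximation. Braun, Fiorini, Pokutta and Steurer [7] found small SDPs that linear programs approximate poorly, and Braverman and Moitra [8] sharpened the underlying bound. Their sets are not centrally symmetric, and their estimates do not concern the approximation of a norm such as $\sigma$.

The closest work is that of Fawzi [11] and Song and Parrilo [21] on the unit-trace semidefinite matrices of order $r$. Their Gaussian-width bounds carry over to the symmetrized set and exclude factors up to about $\sqrt r$. This is the fourth root of the dimension. To our knowledge it was the largest factor excluded for a norm with a polynomial-size SDP. Theorem 1 raises the exponent from $1/4$ to the optimal $1/2$, using only bounds on individual covariances.

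Two other lines of work do not separate SDP from SOCP. Litvak, Rudelson and Tomczak-Jaegermann [17] prove that some symmetric bodies are at distance $\Omega(\sqrt{n/\log N})$ from all projections of polytopes with $N$ facets. Their dependence on $N$ is better than ours, but their bodies are random polytopes generated by more than $N$ points. The recent exponential bounds of Kothari and Lin [16] and Pelleriti and Pokutta [20] concern problems that are hard for SDPs too.

Our proof borrows three ideas.

- The test portfolios come from the multilinear form of Bohnenblust and Hille [6]. This is also the Forrelation polynomial of Aaronson and Ambainis [1]. Tal [22] used a version of it, with Fourier estimates, to separate quantum from randomized query complexity.
- Bounding such forms by equating Gram matrices comes from the SDPs of Barnum, Saks and Szegedy [3] and Gribling and Laurent [13].
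- Applying hypercontractivity to a slack factorization with a random objective is the method of [11], extended to matrix blocks in [21]. We use it in high degree rather than degree two.

The new ingredient is a market that encodes the Gram identities by componentwise bounds, with only a constant number of assets per coefficient of the form.

Section 2 builds the market and derives Theorem 1. Section 3 gives upper bounds. Section 4 examines the accuracy of the data and gives a geometric consequence. Appendix A states two standard tools, and the longer proofs are in Appendix B.

## 2 A Hard Market

### 2.1 Assets and bounds

Let $m\ge2$ be a power of two, let $t\ge2$ be an integer, and let $\eta\in(0,1]$. Put $M=m^t$, and let $n\ge7M$. A *word* is a sequence $I=(i_1,\dots,i_j)\in[m]^j$ with $1\le j\le t$. We write $Ii$ for $I$ followed by the letter $i$. The market contains:

- an asset $X_I$ for each word;
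- assets $P_I$ and $Q_I$ for each word of length at least two;
- an asset $Y_I$ for each word of length $t$.

There are at most $2M$ words, hence at most $7M$ such assets. We add further assets to bring the total to $n$.

All variances equal one. The following correlations are *quoted*, for all $j<t$, all $I,J\in[m]^j$, all $i\in[m]$ and all $K\in[m]^t$.

| Pair | Quoted value |
|---|---|
| $(X_I,X_{Ji})$ and $(P_{Ii},Q_{Ji})$ | $0$ |
| $(P_{Ii},X_I)$ | $3/5$ |
| $(P_{Ii},X_{Ii})$ and $(Q_{Ii},X_I)$ | $4/5$ |
| $(Q_{Ii},X_{Ii})$ | $-3/5$ |
| $(X_K,Y_K)$ | $-1$ |

Each quoted correlation must lie within $\pm\eta$ of its value. Every other correlation ranges over $[-1,1]$.

To see the purpose of these bounds, suppose that $\eta=0$. Then $(P_{Ii},Q_{Ii})$ is a fixed orthogonal transform of $(X_I,X_{Ii})$. The zero correlations force the families $(X_{Ii})_I$ and $(X_I)_I$ to have the same covariance matrix, although neither matrix is known.

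### 2.2 Scenarios and test portfolios

Let $\Omega=\{-1,1\}^{t\times m}$, with the uniform distribution. For $a\in\Omega$ and a word $I$ of length $j$, put $a_I=a_{1,i_1}\cdots a_{j,i_j}$. Take independent standard Gaussian variables $g_1,\dots,g_t$, and set
$$X_I=a_Ig_j,\qquad P_{Ii}=\frac{3X_I+4X_{Ii}}5,\qquad Q_{Ii}=\frac{4X_I-3X_{Ii}}5,\qquad Y_K=-X_K .$$
Give the further assets independent standard Gaussian returns.

All quoted values are met exactly. In particular,
$$\mathbf E\,P_{Ii}Q_{Ji}=a_Ia_J\,(12-12a_{j+1,i}^2)/25=0 .$$
So the covariance matrix $\Gamma^a$ of this scenario lies in $\mathcal G$. So does the positive definite matrix $(1-\eta)\Gamma^a+\eta\,\mathrm{Id}$.

Let $x^a\in\mathbf R^n$ list the covariances of the assets with $g_t$ in this scenario. By Cauchy–Schwarz,
$$w^Tx^a\le\sigma(w)\qquad\text{for all }w\text{ and all }a\in\Omega.\tag{2}$$

Let $H$ be the Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$, and $HH^T=m\,\mathrm{Id}$. Put
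$$h_I=H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{j-1}i_j},$$
with $h_I=1$ when $j=1$.

For $b\in\Omega$ we define a *test portfolio* $w^b\in\mathcal W$. For each $I\in[m]^t$, it puts weight $1/M$ on $X_I$ if $h_Ib_I=1$, and weight $1/M$ on $Y_I$ otherwise. Then
$$(w^b)^Tx^a=\varphi_b(a):=\frac1M\sum_{I\in[m]^t}h_Ib_Ia_I .\tag{3}$$

### 2.3 The lower bound

The first lemma says that every test portfolio has low risk. It is proved in Appendix B.1.

**Lemma 1.** *For every $b\in\Omega$, we have $\sigma(w^b)\le\sqrt{m/M}+46\sqrt\eta$.*

The second says that a fixed collection of small blocks certifies very little about most $\varphi_b$. It is proved in Appendix B.2.

**Lemma 2.** *Fix at most $L$ maps $F_l$ from $\Omega$ to positive semidefinite matrices of order at most $k$, and put $q=\ln(4nk^2L)$. For all but a fraction $1/(4n)$ of the $b\in\Omega$, the following holds. If a number $\gamma$ and matrices $B_l\succeq0$ satisfy*
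$$\gamma-\varphi_b(a)=\sum_l\langle F_l(a),B_l\rangle\qquad\text{for all }a\in\Omega,\tag{4}$$
*then $\gamma\ge1/(15kq^t)$.*

**Theorem 2.** *Let $R$ be a safe $(k,N)$-formulation for the market of section 2.1, and put $q=\ln\big(4nk^2(N+n+1)\big)$. Then*
$$R(w^b)\ge\frac1{15kq^t}$$
*for all but a fraction $1/(4n)$ of the $b\in\Omega$.*

*Proof.* Append the constraint $w\in\mathcal W$ to the system in (1). This adds one equation and $n$ scalar inequalities. If the system is infeasible, then $R=+\infty$ and we are done.

Otherwise, safety and (2) show that $\gamma-w^Tx^a\ge0$ at every feasible point. By Lemma 3 in Appendix A, there are $F_0(a)\ge0$ and $F_l(a)\succeq0$ such that
$$\gamma-w^Tx^a=F_0(a)+\sum_{l=1}^{N+n}\langle F_l(a),A_l(w,\gamma,z)\rangle$$
at every feasible point. These multipliers do not depend on $b$. By (3), any feasible point $(w^b,\gamma,z)$ yields (4), with $B_0=1$ and $B_l=A_l(w^b,\gamma,z)$. Apply Lemma 2 and take the infimum over $\gamma$. ∎

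*Proof of Theorem 1.* Take $t=\lceil1/\delta\rceil$ and $\eta=1/n$. Let $m$ be the largest power of two with $7m^t\le n$. For large $n$ we have $2\le m\le n^\delta$ and $M>n/(7\cdot2^t)$. Lemma 1 gives, for all $b$ and large $n$,
$$\sigma(w^b)\le\sqrt{7\cdot2^t}\;n^{-1/2+\delta/2}+46\,n^{-1/2}\le n^{-1/2+\delta}.$$
Since $k\le n$, we have $q\le5\ln(nN)=O(n^{\delta^2/2})$. Also $t\delta^2/2\le(\delta+\delta^2)/2<\delta$. Hence $15q^t\le n^\delta$ for large $n$, and Theorem 2 finishes the proof. ∎

The proof shows that the overestimate occurs for almost every test portfolio. A risk limit that all of them satisfy by a wide margin can reject nearly all of them when it is enforced through a small SOCP.

## 3 Upper Bounds

The results of this section hold for every market.

### 3.1 One covariance matrix

The following argument is the usual one for John's ellipsoid [15]. Let $\Gamma_*$ maximize $\log\det\Gamma$ over $\mathcal G$. First-order optimality gives
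$$\langle\Gamma_*^{-1},\Gamma\rangle\le n\qquad\text{for all }\Gamma\in\mathcal G,\tag{5}$$
and hence $\Gamma\preceq n\Gamma_*$. Therefore
$$\sigma(w)\le\sqrt{n\,w^T\Gamma_*w}\le\sqrt n\,\sigma(w).$$
One second-order cone thus achieves conservatism $\sqrt n$.

### 3.2 Blocks of intermediate order

**Theorem 3.** *For $2\le k\le n$, every market has a safe $(k,O(n^4))$-formulation with conservatism at most $\sqrt{(n+k)/(k-1)}$.*

The proof, in Appendix B.3, averages over low-dimensional subspaces, in the spirit of [5] and [21].

Theorems 1 and 3 together describe when polynomial-size formulations can improve the exponent $1/2$ for all markets. Blocks of order $n^{o(1)}$ cannot do so. Blocks of order $n^\beta$ can, for every fixed $\beta\in(0,1]$.

## 4 Extensions and Variations

### 4.1 Coarse correlation data

Call a market with unit variances *$\eta$-coarse*, where $0<\eta\le1$, if it contains all correlation matrices within componentwise distance $\eta$ of some correlation matrix $\Gamma^\circ$. Such a market contains
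$$(1-\eta/2)\Gamma^\circ+(\eta/2)\mathbf 1\mathbf 1^T .$$
Hence $\sqrt{\eta/2}\le\sigma\le1$ on $\mathcal W$, and the constant bound $R=1$ has conservatism at most $\sqrt{2/\eta}$.

The market of section 2.1 is $\eta$-coarse, with $\Gamma^\circ=\Gamma^a$. Repeat the proof of Theorem 1 with $\eta$ left free. It gives $\sigma(w^b)\le n^{-1/2+\delta}+46\sqrt\eta$ and the same lower bound on $R$. We obtain the following.

**Theorem 4.** *Fix $\delta\in(0,1/4)$. For all large $n$ and all $\eta\in(0,1]$, there is an $\eta$-coarse market of $n$ assets in which every safe SOCP of size at most $\exp(n^{\delta^2/2})$ has conservatism at least*
$$\frac{n^{-2\delta}}{94}\,\min\{\sqrt n,\ \eta^{-1/2}\}.$$
*Every $\eta$-coarse market has a safe SOCP of size $O(n)$ with conservatism at most $\min\{\sqrt n,\sqrt{2/\eta}\}$.*

### 4.2 Narrow intervals

The wide intervals $[-1,1]$ are not essential. Fix $\rho\in(0,1)$. Add an asset $f$, and replace each asset $Z$ by two assets $Z^+$ and $Z^-$. All have variance one. For signs $s,s'$, require
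$$\operatorname{corr}(Z^s,f)=s\sqrt{1-\rho},\qquad \operatorname{corr}(Z^s,Z'^{s'})\in ss'(1-\rho)+\rho\,\mathcal I_{ZZ'} ,$$
where $\mathcal I_{ZZ'}$ is the original interval and $\mathcal I_{ZZ}=\{1\}$. Every interval now has width at most $2\rho$.

For any admissible returns, the two variables $(Z^s-s\sqrt{1-\rho}\,f)/\sqrt\rho$ coincide. As $Z$ varies, these variables obey the original bounds. Conversely, every original scenario arises in this way, by taking $f$ independent of it.

So the portfolio that splits each weight of $w$ equally between $Z^+$ and $Z^-$ has worst-case standard deviation $\sqrt\rho\,\sigma(w)$. Restricting a formulation to such portfolios shows that our lower bounds on conservatism persist, with $2n+1$ assets.

### 4.3 Uniform relative errors

Our markets specify some entries much more accurately than others. The numerical example in [9, §5] gives all covariance entries the same relative error. For a fixed error level, that model admits a better exponent.

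**Theorem 5.** *Suppose the bounds are $|\Gamma_{ij}-\Gamma^0_{ij}|\le\rho|\Gamma^0_{ij}|$ for all $i,j$, where $\Gamma^0\succ0$ and $\rho>0$. Then some weighted $\ell_{4/3}$ norm is safe and has conservatism at most $n^{1/4}\sqrt{(1+\rho)/\rho}$.*

Such a norm has an SOCP representation of size $O(n)$ [4]. The proof is in Appendix B.4.

### 4.4 A convex body far from all small lifts

The function $\sigma$ is the support function of the symmetric convex body
$$\mathcal X=\{x\in\mathbf R^n:\ xx^T\preceq\Gamma\text{ for some }\Gamma\in\mathcal G\}.$$
This is the set of deterministic returns in the game interpretation of [9]. It is described by componentwise bounds and one LMI of order $n+1$.

**Theorem 6.** *Take the market and the parameters of Theorem 1. Let $\mathcal K\subseteq\mathbf R^n$ be a projection of a set defined by linear equations and $N$ LMIs of order at most $k$. If $\mathcal X\subseteq\mathcal K\subseteq\alpha\mathcal X$ with $\alpha>0$, then $\alpha\ge n^{1/2-2\delta}/k$.*

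*Proof.* In scenario $a$, the joint covariance matrix of the assets and $g_t$ is positive semidefinite. Hence $x^a\in\mathcal X\subseteq\mathcal K$. Choose a feasible point projecting to $x^a$, and let $F_l(a)$ be the value of the $l$-th LMI there. Put $F_0(a)=1$.

For every $b$, the inequality $\alpha\sigma(w^b)-(w^b)^Tx\ge0$ holds on $\mathcal K$. Lemma 3 therefore gives (4) with $\gamma=\alpha\sigma(w^b)$. By Lemma 2 and the estimates in the proof of Theorem 1, $\alpha\,n^{-1/2+\delta}\ge n^{-\delta}/k$. ∎

## 5 Concluding Remarks

For componentwise covariance bounds, no polynomial-size SOCP can replace the SDP of [9] in all markets without losing a factor $n^{1/2-o(1)}$. This statement is asymptotic. It concerns one program that is valid for all long-only portfolios, so it does not restrict algorithms that generate constraints adaptively for a given objective.

Two questions remain open. For polynomially many blocks of order $n^\beta$, with $0<\beta<1$, we have only shown that the optimal exponent of conservatism lies between $\max\{1/2-\beta,0\}$ and $(1-\beta)/2$. We also do not know whether the exponent $1/4$ in Theorem 5 is the best achievable by small SOCPs.

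## A Duality and Hypercontractivity

The next lemma is one direction of the factorization theorem of [12]. We include a proof because we do not assume strict feasibility.

**Lemma 3.** *Let $\mathcal C=\{\xi:E(\xi)=0,\ A_l(\xi)\succeq0,\ l=1,\dots,N\}$ be nonempty, with $E$ and the $A_l$ affine. If an affine function $p$ is nonnegative on $\mathcal C$, then there are $C_0\ge0$ and $C_l\succeq0$ such that*
$$p(\xi)=C_0+\sum_l\langle C_l,A_l(\xi)\rangle\qquad\text{for all }\xi\in\mathcal C.$$

*Proof.* Take $\xi^\circ$ in the relative interior of $\mathcal C$. For every $\xi\in\mathcal C$ we can write $\xi^\circ=\theta\xi+(1-\theta)\xi'$ with $\theta\in(0,1)$ and $\xi'\in\mathcal C$. Hence $A_l(\xi)$ vanishes on the kernel of $A_l(\xi^\circ)$. This is an affine condition on $\xi$, so it holds on the whole affine hull of $\mathcal C$.

Restrict $\xi$ to that affine hull, and compress each $A_l$ to the range of $A_l(\xi^\circ)$. The new system still defines $\mathcal C$, and it is strictly feasible at $\xi^\circ$. Since $p$ is bounded below on $\mathcal C$, SDP duality holds and the dual optimum is attained. This gives the identity, with $C_0=\inf_{\mathcal C}p$. Extend the multipliers by zero to the original orders. ∎

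We also use Bonami's inequality [19, Theorem 9.21]. If $g$ is a polynomial of degree at most $t$ in independent uniform signs, and $q\ge2$ is real, then
$$\|g\|_q\le(q-1)^{t/2}\|g\|_2,\qquad\text{where }\|g\|_q=(\mathbf E|g|^q)^{1/q}.\tag{6}$$

## B Proofs

### B.1 Proof of Lemma 1

Fix $\Gamma\in\mathcal G$, and represent the assets by unit vectors with Gram matrix $\Gamma$. Put $\tau=\sqrt\eta$.

**Passing from one level to the next.** Fix $j<t$, a letter $i$, and coefficients $(c_I)_{I\in[m]^j}$ with $\sum_I|c_I|\le1$. We claim that
$$\Big\|\sum_Ic_IX_{Ii}\Big\|\le\Big\|\sum_Ic_IX_I\Big\|+13\tau.\tag{7}$$

The squared norm of $P_{Ii}-(3X_I+4X_{Ii})/5$ involves only variances and three quoted correlations. It vanishes at the quoted values, so it is at most
$$2\eta\Big(\frac35+\frac45+\frac{12}{25}\Big)\le4\tau^2 .$$
The same bound holds for $Q_{Ii}-(4X_I-3X_{Ii})/5$. Define
$$U=\sum_Ic_IX_I,\quad U'=\sum_Ic_IX_{Ii},\quad P=\sum_Ic_IP_{Ii},\quad Q=\sum_Ic_IQ_{Ii},$$
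and put $P_0=(3U+4U')/5$ and $Q_0=(4U-3U')/5$. By the triangle inequality,
$$\|P-P_0\|\le2\tau,\qquad\|Q-Q_0\|\le2\tau.$$
The correlations quoted as zero give $|\langle U,U'\rangle|\le\tau^2$ and $|\langle P,Q\rangle|\le\tau^2$.

Write $u=\|U\|$ and $v=\|U'\|$. We may assume $v\ge u$ and $v\ge11\tau$, since otherwise (7) is immediate. Then $\|P_0\|$ and $\|Q_0\|$ are at most $7v/5$, so
$$|\langle P_0,Q_0\rangle|\le\tau^2+2\tau(\|P_0\|+\|Q_0\|)+4\tau^2\le5\tau^2+\tfrac{28}5\tau v.$$
On the other hand,
$$25\langle P_0,Q_0\rangle=12(u^2-v^2)+7\langle U,U'\rangle .$$
Hence $12(v^2-u^2)\le132\tau^2+140\tau v$. It follows that
$$v(v-u)\le v^2-u^2\le11\tau^2+12\tau v\le13\tau v,$$
which proves (7).

**Contraction along the levels.** For $1\le j\le t$ and $i\in[m]$, define
$$S_j(i)=m^{-(j-1)}\sum_{I\in[m]^j,\ i_j=i}h_Ib_IX_I,\qquad \nu_j=\Big(\frac1m\sum_i\|S_j(i)\|^2\Big)^{1/2}.$$
Then $\nu_1=1$.

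Apply (7) with the letter $i'$ and the coefficients $c_I=m^{-j}h_{Ii'}b_{Ii'}$, whose absolute values sum to one. Since $h_{Ii'}b_{Ii'}=h_Ib_I\,H_{i_ji'}\,b_{j+1,i'}$, we obtain
$$\|S_{j+1}(i')\|\le\Big\|\frac1m\sum_iH_{ii'}S_j(i)\Big\|+13\tau.$$
Take the root mean square over $i'$ and use $HH^T=m\,\mathrm{Id}$. This gives
$$\nu_{j+1}\le\nu_j/\sqrt m+13\tau .$$
Since $m\ge2$, we conclude that
$$\nu_t\le m^{-(t-1)/2}+\frac{13\tau}{1-2^{-1/2}}\le\sqrt{m/M}+44.5\,\tau.$$

**The test portfolio.** The return of $w^b$ is represented by
$$\frac1m\sum_iS_t(i)+\frac1M\sum_{I\in[m]^t,\ h_Ib_I=-1}(X_I+Y_I).$$
The first term has norm at most $\nu_t$. The second has norm at most $\sqrt2\,\tau$, because $\|X_I+Y_I\|^2\le2\eta$. The total is at most $\sqrt{m/M}+46\tau$, for every $\Gamma\in\mathcal G$. ∎

### B.2 Proof of Lemma 2

**Normalization.** Discard the maps that vanish identically. Write $\mathbf E_aF_l(a)=T_lT_l^T$, where $T_l$ has full column rank. The range of each $F_l(a)$ lies in that of $T_l$. Hence $F_l(a)=T_l\tilde F_l(a)T_l^T$, where $\tilde F_l(a)\succeq0$ has mean $\mathrm{Id}$.

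Replacing $F_l$ by $\tilde F_l$ and $B_l$ by $T_l^TB_lT_l$ preserves (4). We may therefore assume that $\mathbf E_aF_l(a)=\mathrm{Id}$ for all $l$.

**Truncation.** Let $\chi(a)$ be the indicator of the event
$$\sum_l\operatorname{Tr}F_l(a)\le4nkL .$$
The left side has mean at most $kL$. By Markov's inequality, $\mathbf E(1-\chi)\le1/(4n)$. Define the symmetric matrices
$$Z_l(b)=M\,\mathbf E_a[\chi\,\varphi_b\,F_l]=\sum_{I\in[m]^t}h_Ib_I\,\mathbf E_a[\chi\,a_I\,F_l].$$

**The matrices $Z_l(b)$ are small for most $b$.** Let $f(a)$ be the $(r,s)$ entry of $\chi(a)F_l(a)$. Semidefiniteness gives
$$|f|\le\chi\cdot\frac{(F_l)_{rr}+(F_l)_{ss}}2 .$$
Hence $\mathbf E|f|\le1$ and $\max|f|\le4nkL\le e^q$.

The monomials $a_I$, for $I\in[m]^t$, are orthonormal and have degree $t$. Put $\hat f_I=\mathbf E[fa_I]$ and $g=\sum_I\hat f_Ia_I$. Since $n\ge28$, we have $q\ge2$. Hölder's inequality and (6) give
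$$\|g\|_2^2=\mathbf E[fg]\le(\mathbf E|f|)^{1-1/q}\big(\mathbf E|f||g|^q\big)^{1/q}\le e\|g\|_q\le e\,q^{t/2}\|g\|_2 .$$
So $\|g\|_2\le e\,q^{t/2}$.

The $(r,s)$ entry of $Z_l(b)$ is $\zeta(b)=\sum_Ih_I\hat f_Ib_I$. This is a polynomial of degree at most $t$ in $b$, and $\|\zeta\|_2=\|g\|_2$. A second use of (6) gives $\|\zeta\|_q\le e\,q^t$. By Markov's inequality applied to $|\zeta|^q$,
$$\mathbf{Prob}_b\{|\zeta(b)|>e^2q^t\}\le e^{-q}.$$

There are at most $k^2L$ entries in all, and $k^2Le^{-q}=1/(4n)$. So for all but a fraction $1/(4n)$ of the $b$, every entry of every $Z_l(b)$ is at most $e^2q^t$ in absolute value. For these $b$, the operator norms satisfy
$$\|Z_l(b)\|\le e^2kq^t\qquad\text{for all }l.\tag{8}$$

**Conclusion.** Fix such a $b$, and suppose that (4) holds. By (3),
$$\mathbf E_a\varphi_b=0,\qquad\mathbf E_a\varphi_b^2=1/M,\qquad|\varphi_b|\le1 .$$
Averaging (4) over $a$ gives $\gamma=\sum_l\operatorname{Tr}B_l\ge0$. We may assume $\gamma\le1$, since otherwise there is nothing to prove.

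Multiply (4) by $-\chi\varphi_b$ and average over $a$. The left side becomes
$$\mathbf E\big[\chi(\varphi_b^2-\gamma\varphi_b)\big]\ge\frac1M-2\,\mathbf E(1-\chi)\ge\frac1M-\frac1{2n}\ge\frac1{2M}.$$
By (8), the right side becomes
$$-\frac1M\sum_l\langle Z_l(b),B_l\rangle\le\frac{e^2kq^t}M\sum_l\operatorname{Tr}B_l=\frac{e^2kq^t\,\gamma}M .$$
Thus $\gamma\ge1/(2e^2kq^t)\ge1/(15kq^t)$. ∎

### B.3 Proof of Theorem 3

**A dual expression.** Let $\mathcal B$ be the polytope of symmetric matrices satisfying the componentwise bounds and the inequality in (5). Its positive semidefinite members form $\mathcal G$.

After a linear change of portfolio coordinates, we may assume $\Gamma_*=\mathrm{Id}$. The argument below applies to all $w\in\mathbf R^n$, so this change is harmless. The polytope $\mathcal B$ is still defined by $O(n^2)$ inequalities.

Put $\psi(\Lambda)=\max_{\Gamma\in\mathcal B}\langle\Lambda,\Gamma\rangle$. Then $\psi(\mathrm{Id})\le n$ and $\operatorname{Tr}\Lambda\le\psi(\Lambda)$. Since $\mathcal B$ is compact, the minimax theorem gives
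$$\sigma(w)^2=\max_{\Gamma\in\mathcal B}\ \inf_{\Lambda\succeq ww^T}\langle\Lambda,\Gamma\rangle=\inf_{\Lambda\succeq ww^T}\psi(\Lambda).\tag{9}$$

**The formulation.** Let $j=k-1$, and let $G$ be an $n\times j$ matrix of independent standard Gaussians. For every symmetric $\Lambda$,
$$\mathbf E\,GG^T=j\,\mathrm{Id},\qquad\mathbf E\,GG^T\Lambda GG^T=j(j+1)\Lambda+j(\operatorname{Tr}\Lambda)\,\mathrm{Id}.\tag{10}$$
These identities involve only the means of the entries of $GG^T$ and of their pairwise products. By Carathéodory's theorem, they also hold for some distribution on $O(n^4)$ matrices $G_l$, with probabilities $\pi_l$.

Put $T_l=\operatorname{diag}(G_l,1)$. Define $R(w)$ as the infimum of $\psi(\Lambda)+v$ subject to
$$\begin{bmatrix}\Lambda&w/2\\w^T/2&v\end{bmatrix}=\sum_lT_lB_lT_l^T,\qquad B_l\succeq0\text{ of order }k.\tag{11}$$
Linear programming duality describes the epigraph of $\psi$ with $O(n^2)$ scalar inequalities. So $R$ is a $(k,O(n^4))$-formulation.

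**Safety.** The matrix in (11) is positive semidefinite. For $w\ne0$, this forces $v>0$ and $\Lambda\succeq ww^T/(4v)$. By (9),
$$\psi(\Lambda)+v\ge\frac{\sigma(w)^2}{4v}+v\ge\sigma(w).$$

**Conservatism.** Take any $\Lambda_0\succeq ww^T$ and $v>0$. With $S_l=\operatorname{diag}(G_l/j,1)$, set
$$B_l=\pi_l\,S_l^T\begin{bmatrix}\Lambda_0/(4v)&w/2\\w^T/2&v\end{bmatrix}S_l\succeq0 .$$
By (10), the constraint (11) holds with
$$\Lambda=\frac{(j+1)\Lambda_0+(\operatorname{Tr}\Lambda_0)\,\mathrm{Id}}{4vj}.$$
Since $\psi$ is sublinear,
$$R(w)\le\frac{n+k}{k-1}\cdot\frac{\psi(\Lambda_0)}{4v}+v .$$
Taking the infimum over $v$ and $\Lambda_0$, and using (9), proves the theorem. ∎

### B.4 Proof of Theorem 5

**Reduction to symmetric bounds.** Let
$$\mathcal G_1=\{\Gamma\succeq0:\ |\Gamma_{ij}|\le|\Gamma^0_{ij}|\text{ for all }i,j\}.$$
Let $\sigma_1$ and $\mathcal X_1$ be the associated norm and convex body, as in section 4.4. We have $\Gamma^0+\rho\,\mathcal G_1\subseteq\mathcal G\subseteq(1+\rho)\mathcal G_1$. Hence
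$$\sqrt\rho\,\sigma_1\le\sigma\le\sqrt{1+\rho}\,\sigma_1.\tag{12}$$

**Convexity in the squared coordinates.** This step parallels the convexity of the theta body [14]. A point $x$ lies in $\mathcal X_1$ exactly when $x_i=\langle c,u_i\rangle$ for a unit vector $c$ and vectors $u_i$ satisfying $|\langle u_i,u_j\rangle|\le|\Gamma^0_{ij}|$.

Let $x,x'\in\mathcal X_1$ have representations $(c,u_i)$ and $(c',u_i')$, and let $\lambda\in[0,1]$. Suppose that $z$ satisfies
$$z_i^2\le\lambda x_i^2+(1-\lambda)x_i'^2\qquad\text{for all }i .$$
Choose $\alpha_i,\beta_i$ with $\alpha_i^2+\beta_i^2\le1$ and
$$z_i=\alpha_i\sqrt\lambda\,x_i+\beta_i\sqrt{1-\lambda}\,x_i'.$$
The vectors $\sqrt\lambda\,c\oplus\sqrt{1-\lambda}\,c'$ and $\alpha_iu_i\oplus\beta_iu_i'$ then represent $z$. They satisfy the required bounds because $|\alpha_i\alpha_j|+|\beta_i\beta_j|\le1$. So $z\in\mathcal X_1$.

It follows that $\mathcal X_1$ is invariant under changes of sign of the coordinates. It also follows that
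$$\mathcal T=\{y:\ (\sqrt{|y_i|})_i\in\mathcal X_1\}$$
is a convex body with the same invariance.

**Rounding.** By John's theorem [15], the ellipsoid $\mathcal E$ of largest volume in $\mathcal T$ is unique and satisfies $\mathcal E\subseteq\mathcal T\subseteq\sqrt n\,\mathcal E$. By uniqueness it is invariant under changes of sign. So $\mathcal E=\{y:\sum_iy_i^2/d_i^4\le1\}$ for some numbers $d_i>0$.

With $\mathcal D=\{x:\sum_i(x_i/d_i)^4\le1\}$, this gives $\mathcal D\subseteq\mathcal X_1\subseteq n^{1/4}\mathcal D$. Passing to support functions,
$$\|(d_iw_i)_i\|_{4/3}\le\sigma_1(w)\le n^{1/4}\|(d_iw_i)_i\|_{4/3}.$$
By (12), the norm $R(w)=n^{1/4}\sqrt{1+\rho}\,\|(d_iw_i)_i\|_{4/3}$ is safe and has the stated conservatism. ∎
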